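# The cost of an unknown unimodal error density for variable selection and estimation in varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Modal regression aims at efficiency without knowledge of the error density. We determine, in two problems, how far any method can achieve this uniformly over unimodal densities. Errors are independent of the covariates, and signal and loss are measured in squared Hellinger distance.

The first problem is the selection of one balanced binary covariate whose coefficient varies over $K\le n$ equally likely levels, the rest of the regression being constant. Up to logarithms, a signal $\sqrt K/n$ suffices when the error law and intercept are known. When they are unknown, the minimax threshold is $n^{-5/6}K^{1/4}$, $K/n$ or $n^{-5/6}K^{5/12}$, with transitions at $K=n^{2/9}$ and $K=n^{2/7}$.

The second problem is estimation. We prove an oracle inequality for arbitrary countable regression classes and designs, with no logarithmic loss and allowing contamination. We apply it to the sparse partially varying coefficient single-index model of smoothness $r$, under conditions on the design, dimensions and noise scale. In the worst case, $n$ observations with unknown density are worth exactly the order of $\min\{n,n^{(5r+4)/(6r+3)}\}$ observations with known density.

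**Keywords:** Variable selection; Modal regression; Adaptive estimation; Hellinger distance; Minimax rate

## 1. Introduction

The partially varying coefficient single-index model (PVCSIM) of Wong, Ip and Zhang (2008) is

$$Y=Z^T\theta(U)+g(X^T\beta)+\varepsilon,\tag{1.1}$$

where $U$ is univariate, $Z\in\mathbb R^q$, $X\in\mathbb R^p$, $\|\beta\|=1$, and $\theta$ and $g$ are unknown functions. It contains the varying coefficient model ($g$ constant) and the single-index model ($\theta=0$). Throughout, $\varepsilon$ is independent of the covariates and has a unimodal density $f$. We assume no symmetry, smoothness or moments.

Yao, Lindsay and Li (2012) replaced least squares by a kernel criterion whose bandwidth is tuned to the residuals. Zhu, Lv, Yu and Deng (2015) combined this criterion with splines and the SCAD penalty to select variables in (1.1). The purpose of the tuning is to gain efficiency without knowing $f$. Like the classical theory of adaptation (Stein 1956; Stone 1975; Bickel 1982), these results fix $f$ and let $n$ grow. They do not say how close one can come, at a given sample size, to a statistician who knows $f$.

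This question has recently been studied for parametric models. Gupta, Lee and Price (2023) attained a smoothed Fisher information for symmetric location. Compton and Valiant (2025) attained the known-density rate up to logarithms for mixtures of symmetric log-concave laws with a common centre. They also showed that general symmetric unimodal laws cost a factor of at least about $n^{1/10}$ in sample size. Wang and Gao (2026) obtained adaptation at no cost for symmetric unimodal laws with monotone hazard rate, and Compton and Schramm (2026) studied linear regression. For general regression classes, the closest work is that of Baraud, Birgé and Sart (2017). Estimating the regression function and $f$ jointly by their method adds the cost of estimating $f$, which is at least of order $n^{-2/3}$ over unimodal densities.

In this paper we treat varying coefficients, and find that selection and estimation behave differently. Theorem 1 gives, up to logarithms, the selection threshold in the simplest submodel of (1.1), with one binary covariate and $K\le n$ levels. The threshold has three regimes, and ignorance of $f$ costs a power of $n$ in all of them. Theorem 2 is a general oracle inequality. Theorem 3 deduces the exact order of the cost of estimation in the sparse model (1.1), under the conditions of Section 2.2. That cost is a constant factor if and only if the smoothness is at most one. These are statistical limits, and we make no claim of computational efficiency.

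Several ideas are borrowed. Random staircase densities come from Compton and Valiant (2025), and quantization of monotone densities from Birgé (1987). Thresholded likelihood ratios follow Pensia, Jog and Loh (2024). The form of our criterion follows Baraud et al. (2017), and smoothed scores go back to Stone (1975).

Section 2 states the results and Section 3 constructs the procedures. Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

## 2. Variable selection and estimation

Let $\mathcal U$ be the set of densities $f$ for which every set $\{f>t\}$ is an interval. Let $F_t$ be the law of $\varepsilon+t$, with $F=F_0$, and put

$$H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2,\qquad H_f(t)=H(F_t,F).$$

Near zero, $H_f^2(t)$ has order $t^2$ if $f$ has finite Fisher information, and order $|t|$ if $f$ is uniform. We observe $n$ i.i.d. copies of $(W,Y)$, where $W=(U,Z,X)$.

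### 2.1. Selection of a varying coefficient

Consider the submodel

$$Y=Z\theta(U)+g+\varepsilon.\tag{2.1}$$

Here $U$ is uniform on $\{1,\dots,K\}$, $Z$ is an independent random sign, $g$ is a constant, and $\theta\in\mathbb R^K$ is unrestricted. We must decide whether to retain $Z$. The signal is $\rho_f(\theta)=K^{-1}\sum_kH_f^2(\theta_k)$. Define

$$\rho_{n,K}=\begin{cases}n^{-5/6}K^{1/4},&1\le K\le n^{2/9},\\ K/n,&n^{2/9}\le K\le n^{2/7},\\ n^{-5/6}K^{5/12},&n^{2/7}\le K\le n.\end{cases}$$

**Theorem 1.** *There are absolute constants $c,C,n_0>0$ such that the following hold in model (2.1) for $n\ge n_0$ and $1\le K\le n$.*

*(a) There is a rule, not depending on $f$ or $g$, with the following property for all $f\in\mathcal U$ and all $g$. With probability at least $1-C/n$, it discards $Z$ if $\theta=0$ and retains $Z$ if $\rho_f(\theta)\ge(\log n)^C\rho_{n,K}$.*

*(b) For every rule, the maximal error probabilities over $\{(f,\theta):\theta=0\}$ and $\{(f,\theta):\rho_f(\theta)\ge c\rho_{n,K}\}$ sum to at least $1/2$. This holds even if $g=0$ and $f\in\mathcal U$ is symmetric and bounded by $2$.*

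*(c) If the rule may depend on $f$ and $g$, then (a) holds with $\sqrt K/n$ in place of $\rho_{n,K}$.*

**Remark 1.** The rate $\sqrt K/n$ is the classical Gaussian threshold (Ingster and Suslina 2003), and $\rho_{n,K}$ exceeds it by a factor of at least $n^{1/12}$. There are two obstructions. In the first regime, $f$ may have many small jumps that cannot be located. In the other two, $f$ may have a narrow peak at its mode, which the varying coefficient smears out.

### 2.2. Estimation in the PVCSIM

Since $f$ is not centred, the regression function is identified only up to a constant. With $W'$ an independent copy of $W$, we use the loss

$$\ell_f(\mu,\nu)=E\,H_f^2\big((\mu-\nu)(W)-(\mu-\nu)(W')\big).$$

It lies between $\inf_tEH_f^2((\mu-\nu)(W)-t)$ and four times that quantity.

Let $\mathcal N$ be any countable set of candidate functions, with weights $L$ satisfying $\sum_{\mu\in\mathcal N}e^{-L(\mu)}\le1$. Let $P_0$ be the law of $(W,\mu_0(W)+\varepsilon)$, for any design, any function $\mu_0$ and any $f\in\mathcal U$. The data may come from $(1-\alpha)P_0+\alpha P_1$, with $P_1$ arbitrary. The loss is computed under $P_0$.

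**Theorem 2.** *There are absolute constants $C,n_0$ and an estimator $\hat\mu$, depending only on the data and $(\mathcal N,L)$, with the following property. Let $n\ge n_0$, $\bar\mu\in\mathcal N$ and $t\ge1$, and put*

$$\tau=\|\bar\mu-\mu_0\|_\infty,\qquad D=L(\bar\mu)+t+n\alpha.$$

*Let $\sigma=u/H_f(u)$ for any $u>0$ with $H_f^2(u)\ge Cn^{-2/3}$. Then, with probability at least $1-4e^{-t}-C/n$,*

$$\ell_f(\hat\mu,\mu_0)\le C\Big[H_f^2(\tau)+\frac Dn+\min\Big\{n^{-5/6}\sqrt D,\ H_f^2\big(\sigma\sqrt{D/n}\big)\Big\}\Big].\tag{2.2}$$

**Remark 2.** The first two terms form the usual bound for known $f$. The third is the cost of not knowing $f$, and it is absorbed by the second once $D\ge n^{1/3}$. An expected number $L(\bar\mu)$ of outliers, in the response or the covariates, changes only the constant.

Now fix $r>0$ and an integer $s_0\ge1$. Let $\mathcal M$ be the set of regression functions (1.1) on $[0,1]\times[-1,1]^q\times[-1,1]^p$ such that $\theta$ and $\beta$ each have at most $s_0$ nonzero components, and $g$ and all $\theta_j$ lie in the unit Hölder ball of order $r$. Assume $\log(pq)\le n^{1/(2r+1)}$.

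Fix any design in which $U$ is uniform and $Z_1$ is a random sign independent of $U$. This condition is used only for lower bounds on risks. Let $\mathcal U_1=\{f\in\mathcal U:H_f(1)\ge1/10\}$, which excludes very diffuse noise. Let $\mathcal R_m(f)$ be the minimax $\ell_f$-risk over $\mathcal M$ from $m$ uncontaminated observations when $f$ is known.

**Theorem 3.** *Under these conditions, let $m_n=\lfloor\min\{n,n^{(5r+4)/(6r+3)}\}\rfloor$.*

*(a) For $n\ge n_0(r,s_0)$, there is an estimator based on $n$ observations, not depending on $f$, such that*

$$\sup_{\mu\in\mathcal M}E\,\ell_f(\hat\mu,\mu)\le C(r,s_0)\,\mathcal R_{m_n}(f)\quad\text{for every }f\in\mathcal U_1.$$

*(b) If $m'_n/m_n\to\infty$, then, with the infimum over all estimators based on $n$ observations,*

$$\inf_{\hat\mu}\ \sup_{f\in\mathcal U_1}\ \sup_{\mu\in\mathcal M}\ \frac{E\,\ell_f(\hat\mu,\mu)}{\mathcal R_{m'_n}(f)}\to\infty.$$

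## 3. Bandwidth selection and estimation algorithm

We split the data into a bounded number of parts. In the constructions and their analysis, $n$ denotes the size of one part, which affects only constants. Put $\eta=n^{-2/3}$ and $\gamma=1/250$.

### 3.1. Learning the score function

A *score* is a function $\psi=\pm\gamma\sum_aa1_{E_a}$. Here $a$ runs over the powers of two in $[a_0,1]$, and $E_a$ is a union of at most $k_a$ intervals. Put $\chi=\gamma^2\sum_aa^21_{E_a}$, so that $|\psi|\le1$ and $\chi\le\psi^2\le4\chi$. We use two classes with penalties $e_j$, where $C_0$ and then $C_0'$ are large absolute constants.

| Class | $a_0$ | $k_a$ | $e_j$ |
|---|---|---|---|
| $\Psi_1$ | $n^{-1/3}$ | $C_0a^{-1}\{1+\log(an^{1/3})\}$ | $C_0'n^{-2/3}$ |
| $\Psi_2$ | $n^{-1/2}$ | $C_0n^{1/12}$ | $C_0'n^{-5/6}$ |

Given residuals $r_1,\dots,r_n$ and a shift $\delta$, maximize

$$\frac1n\sum_i\{\psi(r_i+\delta)-\psi(r_i)-6\chi(r_i+\delta)-6\chi(r_i)\}-3e_j\tag{3.1}$$

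over $j=1,2$ and $\psi\in\Psi_j$. If the maximum is positive, call it $\hat J(\delta)$, and let $\hat\psi_\delta$ be a maximizer chosen by a fixed rule. Otherwise set both to zero.

### 3.2. Bandwidth and estimator

Use samples $\mathcal S_1,\mathcal S_3$ of $n$ observations and $\mathcal S_2,\mathcal S_4$ of $n$ pairs. For $\nu,\mu\in\mathcal N$ and a pair $(W,Y),(W',Y')$, put

$$\delta=(\nu-\mu)(W)-(\nu-\mu)(W'),\qquad x=Y-\nu(W)+\delta,\qquad y=Y'-\nu(W').$$

A statistic $\phi_{\nu,\mu}$ of a pair defines the criterion

$$T(\mu)=\frac1n\sup_\nu\Big\{\sum_{\rm pairs}\phi_{\nu,\mu}-L(\nu)\Big\}_++\frac{L(\mu)}n.$$

The absolute constants $C_2,A_1,A_2,A_3,\lambda_0$ below are fixed in the proof, in that order.

*Step 1.* For each $\nu$, learn scores $\hat\psi^\nu_\delta$ from its residuals on $\mathcal S_1$.

*Step 2.* With $\psi=\hat\psi_\delta^\nu$, let

$$\phi^{(1)}=\tfrac1{20}\{\psi(x)-\psi(y)-\tfrac12\psi^2(x)-\tfrac12\psi^2(y)\}.$$

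Let $T_1$ be its criterion on $\mathcal S_2$, and let the pilot $\tilde\mu$ minimize $T_1$.

*Step 3.* Compute $\hat J$ from the residuals of $\tilde\mu$ on $\mathcal S_3$, and call it $\tilde J$. For $i=1,2$, put $h_i=\inf\{\delta>0:\tilde J(\delta)+\eta\ge A_i\eta\}$. Unless $0<h_1<h_2<\infty$, reset both to $1$. The bandwidth is $h=h_2$.

*Step 4.* If $|\delta|>h_1$, let $\phi^{(2)}=\phi^{(1)}-C_2\eta$. Otherwise put $\psi=\hat\psi_h^\nu$, $\bar\psi=h^{-1}\int_0^h\psi(\cdot+s)\,ds$ and $\lambda=\lambda_0\delta/h$, and let

$$\phi^{(2)}=\lambda\{\bar\psi(x)-\bar\psi(y)\}-A_3\lambda^2\{\psi^2(y)+\eta\}.$$

Let $T_2$ be its criterion on $\mathcal S_4$. The estimator $\hat\mu$ minimizes $T_1+\min\{\eta,\sqrt{\eta T_2}\}$.

### 3.3. Selection rule

Learn $\hat J$ and $\hat\psi$ from the responses in the first half of the data. Run the following tests on the second half, and retain $Z$ if any of them rejects. The *count test* is defined in Lemma 4.

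(i) For each power of two $\lambda\in[1/n,1]$, choose $h_\lambda>0$ with $\hat J(h_\lambda)\ge\lambda$, at most twice the infimum of such shifts. Skip $\lambda$ if this is impossible. For each set $E_a$ of $\hat\psi_{h_\lambda}$, apply the count test to $\{Y+h_\lambda\xi\in E_a\}$, where $\xi$ is an independent uniform variable on $[0,1]$.

(ii) Use the empirical quantiles of the first half to cut the line into $2^{j_0}$ bins, where $2^{j_0}$ is a small multiple of $n/\log n$. Merge the bins dyadically. At each level, apply the count test to every run of consecutive bins.

(iii) For an interval $I$, let $\hat P_{k,\pm}(I)$ be $2K$ times the frequency of $\{U=k,Z=\pm1,Y\in I\}$. Reject if

$$K^{-1}\sum_k\sup_I\{\hat P_{k,+}(I)^{1/2}-\hat P_{k,-}(I)^{1/2}\}^2$$

exceeds a large multiple of $K\log n/n$.

## 4. Examples

The four error laws simulated by Zhu et al. (2015) have finite Fisher information. For each of them, the second term of the minimum in (2.2) gives the rate $n^{-2r/(2r+1)}$ over $\mathcal M$.

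For uniform or exponential errors and $r\le2$, take $\tau=n^{-r/(r+1)}$. Then $D\asymp n^{1/(r+1)}\ge n^{1/3}$, and the same estimator attains the known-density rate $n^{-r/(r+1)}$.

For $r=2$, Theorem 3 gives $m_n\asymp n^{14/15}$. With the corresponding number of levels $K\asymp n^{1/5}$, Theorem 1 gives the threshold $n^{-47/60}$, against $n^{-9/10}$ for known errors, up to logarithms.

## 5. Conclusions

Under the stated conditions, an unknown unimodal error density costs a power of $n$ in selection, whereas in estimation it costs only a constant for rough classes. Three questions remain open here. The upper bound for selection is proved for (2.1), and not in the presence of other nonparametric components. We estimate the regression function and give no separate limit law for $\beta$. Finally, the estimator searches over a large net, and a practical version would be useful.

## Appendix: Proofs

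Throughout, $n$ is large and $H=H_f$. We write $a\lesssim b$ for $a\le Cb$, and $a\preceq b$ for $a\le(\log n)^Cb$. Constants are absolute, except that in the proof of Theorem 3 they may depend on $r,s_0$. Put $\varphi=\sqrt f$, and let a subscript $t$ denote translation by $t$. The norms $\|\cdot\|$ and $\|\cdot\|_P$ are those of $L^2(dx)$ and $L^2(P)$.

For $|\psi|\le1$, the Cauchy–Schwarz and triangle inequalities give

$$|P\psi-P'\psi|\le H(P,P')(\|\psi\|_P+\|\psi\|_{P'}),\qquad\big|\|\psi\|_P-\|\psi\|_{P'}\big|\le H(P,P').\tag{A.1}$$

Define $S_\kappa(\psi;P,P')=P\psi-P'\psi-\kappa(P\psi^2+P'\psi^2)$. By (A.1), $S_\kappa\le H^2(P,P')/(2\kappa)$ for $\kappa>0$. Also, for fixed $0\le\kappa<\kappa'$,

$$S_\kappa(\psi;P,P')\ge S_{\kappa'}(\psi;Q,Q')-C\{H^2(P,Q)+H^2(P',Q')\}.\tag{A.2}$$

**Lemma 1.** *(a) $H$ is even and continuous, and is nondecreasing on $[0,\infty)$ from $0$ to $\sqrt2$. Moreover $H(t)\le(1+|t|/u)H(u)$ for $u>0$.*

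*(b) For $h>0$, let $z(h)=\operatorname{ess\,sup}\min(\varphi,\varphi_h)$ and $v=(\varphi-z(h))_+$. Then $\{v>0\}$ is an interval of length at most $h$, lying within distance $h$ of a fixed mode. Moreover $2\|v\|^2\le H^2(h)$, and*

$$H^2(\delta)\le2\|v_\delta-v\|^2+4H^2(h)|\delta|/h\qquad(|\delta|\le h).$$

*Proof.* (a) The affinity $\int\varphi\varphi_t$ is a double integral, over levels, of the overlap of two nested intervals after one is shifted by $t$. Each overlap is nonincreasing in $|t|$. The rest follows from properties of translation in $L^2$ and the triangle inequality.

(b) The functions $v$ and $v_h$ have almost disjoint supports, and truncation is a contraction. This gives the first two claims. The function $u=\varphi\wedge z(h)$ is unimodal and is maximal on an interval of length $h$. With $N=\lfloor h/|\delta|\rfloor$, it is therefore monotone between $x-N\delta$ and $x$, for almost every $x$. The square of a sum of increments of one sign is at least the sum of their squares. Hence

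$$N\|u_\delta-u\|^2\le\|u_{N\delta}-u\|^2\le H^2(h).$$

Now use $\varphi=u+v$ and $N\ge h/(2|\delta|)$. ∎

**Lemma 2.** *Let $z\ge0$, $v=(\varphi-z)_+$, $\delta\ne0$, $0<a_0\le1$, and let $k\ge1$ be an integer. There is a score $\psi$ such that $\Delta=F_\delta\psi-F\psi$ satisfies*

$$\Delta\ge c\|v_\delta-v\|^2-C(\|v\|^2/k^2+a_0^2),\qquad S_9(\psi;F_\delta,F)\ge\Delta/2.$$

*Each $E_a$ is a union of at most $2k+2$ intervals, and of at most $Ca^{-1}\log(e+ak)$ intervals if $z=0$. If the sign of $\psi$ is positive, then $f_\delta\ge(1+a)f$ and $v_\delta>0$ on $E_a$. Otherwise the same holds with the two translates exchanged.*

*Proof.* Put $d=\|v_\delta-v\|$. Exchanging the translates if necessary, assume $\int(v_\delta-v)_+^2\ge d^2/2$. Let $B=\operatorname{ess\,sup}\min(v,v_\delta)$. Level sets of $v$ below height $B$ have length at least $|\delta|$, so

$$2|\delta|B^2\le\int|v_\delta^2-v^2|\le2\|v\|d.$$

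Let $\varphi^+$ be $\varphi$ rounded up to the grid $\{z+jB/k:0\le j\le k\}$, with value $\infty$ above the grid. Almost everywhere on $\{v_\delta>v\}$ we have $v\le B$, and hence $\varphi_\delta-\varphi^+\ge v_\delta-v-B/k$.

On $\{0<v_\delta-v\le2B/k\}$ both functions are at most $3B$. The integral of $v_\delta-v$ over this set is thus at most $\int(v_\delta\wedge3B-v\wedge3B)_+\le3B|\delta|$. Therefore

$$d^2/2\le4\int(\varphi_\delta-\varphi^+)_+^2+6\|v\|d/k,$$

which gives

$$\int(\varphi_\delta-\varphi^+)_+^2\ge d^2/16-9\|v\|^2/k^2.\tag{A.3}$$

If $z>0$, put $\varphi^a=\varphi^+$. If $z=0$, let $\varphi^a$ be $\varphi$ rounded up to the subgrid with indices $0$ and $\min\{k,\lfloor(1+a)^i\rfloor\}$, $i\ge0$. This subgrid has at most $Ca^{-1}\log(e+ak)$ points. In both cases $\varphi^+\le\varphi^a\le(1+a)\varphi^+$.

Define $E_a=\{\varphi_\delta>(1+a)\varphi^a\}$. It is the union, over points $t$ of the grid used, of the sets $\{\varphi_\delta>(1+a)t\}\setminus\{\varphi>t\}$. Each of these consists of at most two intervals, so $E_a$ has the stated properties.

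Consider a point where $y=1-\varphi^+/\varphi_\delta\ge6a_0$, and take the power of two $a\in(y/6,y/3]$. Since $(1+a)^2(1-y)<1$, the point lies in $E_a$. Also $f_\delta-f\ge yf_\delta$ there, so $a(f_\delta-f)\ge(\varphi_\delta-\varphi^+)^2/6$. The remaining points contribute at most $36a_0^2$ to the integral in (A.3). This proves the bound on $\Delta$.

Finally, $a(f_\delta+f)\le3(f_\delta-f)$ on $E_a$. Hence $(F_\delta+F)\psi^2\le12\gamma\Delta\le\Delta/18$. ∎

We use the following inequality (Li, Long and Srinivasan 2001; for $\nu\ge1/2$, Talagrand 1994). Let $R_n$ be the empirical measure of a sample from $R$, and consider a class of sets of VC dimension $V$. If $0<\kappa\le1$ and $n\kappa^2\nu\ge C\{V\log(2+1/\nu)+\log n\}$, then with probability at least $1-n^{-2}$,

$$|R_n(E)-R(E)|\le\kappa\{R(E)+\nu\}\quad\text{for all }E\text{ in the class}.\tag{A.4}$$

**Lemma 3.** *Let the residuals in (3.1) be i.i.d. with law $R$. With probability at least $1-1/n$, the following hold for all $\delta$. First,*

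$$S_1(\hat\psi_\delta;R_\delta,R)\ge\hat J(\delta),\qquad\hat J(\delta)+\|\hat\psi_\delta\|_R^2\le3H^2(R_\delta,R).\tag{A.5}$$

*Second, if $H^2(R,F_t)\le b$ for some $t$, then for an absolute constant $C_1\ge1$ and all $h\ge|\delta|$,*

$$H^2(\delta)\le C_1\{\hat J(\delta)+b+\eta\},\tag{A.6}$$

$$H^2(\delta)\le C_1\{\hat J(\delta)+b+n^{-5/6}+H^2(h)(|\delta|/h+n^{-1/6})\}.\tag{A.7}$$

*Proof.* For each $a$, apply (A.4) to unions of $k_a$ intervals, with $\kappa=\gamma a$.

For $\Psi_1$, put $x=an^{1/3}$ and $\nu_a=Cx^{-5/2}$. Then $na^2\nu_a=Cn^{1/3}x^{-1/2}$, which dominates $n^{1/3}x^{-1}\log^2(ex)+\log n$, as required. For $\Psi_2$, take $\nu_a=a^{-2}n^{-7/8}$. In both cases $\sum_aa^2\nu_a\le e_j$. Hence, for all $\psi\in\Psi_j$,

$$|(R_n-R)\psi|\le R\chi+e_j,\qquad|(R_n-R)\chi|\le\gamma(R\chi+e_j).$$

The classes are translation invariant. So (3.1) lies between $S_8(\psi;R_\delta,R)-6e_j$ and $S_1(\psi;R_\delta,R)$. The upper bound and (A.1) give (A.5).

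For the rest we may assume $t=0$. By (A.2), $\hat J(\delta)\ge S_9(\psi;F_\delta,F)-Cb-6e_j$ for every $\psi\in\Psi_j$. Lemma 2 with $z=0$ and $k=\lceil n^{1/3}\rceil$ gives (A.6). Lemma 2 with $z=z(h)$ and $k=\lceil n^{1/12}\rceil$, together with Lemma 1(b), gives (A.7). ∎

Put $\rho_0=\sqrt K/n$. Let $\omega$ be a label uniform on $2K$ or $4K$ cells, and let $P_\omega$ denote conditional probability given $\omega$. The next test is a version of that of Chan, Diakonikolas, Valiant and Valiant (2014).

**Lemma 4 (count test).** *Let $E_1,\dots,E_B$, $B\le n$, be disjoint events determined by $Y$ and independent randomization. Put $x=\max_jP(E_j)+1/n$. There is a test which, with probability at least $1-n^{-5}$, accepts if $Y$ is independent of $\omega$, and rejects if*

$$\sum_j\operatorname{Var}P_\omega(E_j)\ge C(\log n)^2(\rho_0x\sqrt B+\rho_0^2).$$

*Proof.* By Chernoff's bound, half of the data give an estimate with $\max_jP(E_j)\le\hat x\lesssim x\log n$. Divide the rest into $C\log n$ batches. Each batch consists of four independent Poisson subsamples with $N\asymp n/(K\log n)$ expected observations per cell. The data run out with negligible probability.

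In two of the four subsamples, replace the labels by fresh uniform labels. Subtracting counts gives two independent arrays $X_{\omega j},X'_{\omega j}$ with independent entries. An entry has mean $Nd_{\omega j}$ and variance $N\{2P(E_j)+d_{\omega j}\}$, where $d_{\omega j}=P_\omega(E_j)-P(E_j)$.

Put $S=\sum d_{\omega j}^2$. The statistic $\sum X_{\omega j}X'_{\omega j}$ has mean $N^2S$ and variance at most a constant times

$$N^2(KB\hat x^2+S)+N^3(\hat xS+S^{3/2}).$$

Compare it with a large multiple of $N\hat x\sqrt{KB}$. By Chebyshev's inequality, the error probability is at most $1/4$ if $S=0$ or if $S\ge C(\hat x\sqrt{KB}/N+N^{-2})$. Take a majority vote over the batches. ∎

**Proof of Theorem 1(a).** Take $\omega=(U,Z)$. Apply (A.4) to the sets $\{\omega\}\times I$, with $\kappa$ ranging over powers of two in $[1/n,1]$ and $\nu=C\log n/(n\kappa^2)$. This shows that $\hat P_\omega(I)^{1/2}$ estimates $P_\omega(I)^{1/2}$ uniformly to within $C(K\log n/n)^{1/2}$. There are at most $n^3$ count tests, so the claim for $\theta=0$ follows.

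For the power, absorb $g$ into $f$, and put $\rho=\rho_f(\theta)$. The law $R$ of $Y$ is a mixture of translates of $F$. By convexity, $H^2(R,F)\le\rho$ and $H(R_t,R)\le H(t)$.

Condition on the first half of the data. With probability at least $1-C/n$, Lemma 3 holds and each of the $2^j$ bins of level $j$ has $R$-mass in $[2^{-j-1},2^{-j+1}]$. Suppose that none of the conditions guaranteeing rejection is met. It suffices to prove that $\rho\preceq\rho_{n,K}$. We may assume $\rho\ge(n^{-5/6}+\rho_0)\log n$.

*Step 1: consequences of tests (ii) and (iii).* Test (iii) gives

$$K^{-1}\sum_k\sup_I\{F_{\theta_k}(I)^{1/2}-F_{-\theta_k}(I)^{1/2}\}^2\preceq K/n.\tag{A.8}$$

Let $x,y\ge\rho_0$, and let $I_0$ be an interval with $R(I_0)\le y$. We claim that

$$E\sup\{(P_\omega(I)-R(I))^2:\ I\subset I_0\text{ an interval},\ R(I)\le x\}\preceq\rho_0\sqrt{xy}.\tag{A.9}$$

Indeed, $I$ is a disjoint union of at most two bins from each level with $2^{-j}\le2x$, and at most two pieces of finest bins. At most $2^{j+1}y$ bins of level $j$ lie in $I_0$. By Lemma 4, their squared discrepancies have expected sum $\preceq\rho_0\sqrt{2^{-j}y}+\rho_0^2\preceq\rho_0\sqrt{xy}$. The same bound holds for the finest bins that meet $I_0$. The discrepancy of a piece is at most that of its bin plus $2^{1-j_0}$. This proves (A.9).

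*Step 2: a homogeneous set of levels.* Put $\delta_k=2|\theta_k|$ and $\Lambda(t)=\sup_xF([x,x+t])$. Discard the levels with $H^2(\delta_k)\le\rho/2$ and group the others dyadically. We obtain a set $\mathcal K$ containing a proportion $\pi$ of the levels, and numbers $w\ge\rho/2$ and $y$, such that

$$\rho\preceq\pi w,\qquad w/2\le H^2(\delta_k)\le w,\qquad y/2\le\Lambda(\delta_k)\vee\rho_0\le y\quad(k\in\mathcal K).$$

Let $A$ be a large constant. Call $k\in\mathcal K$ *flat* if $H^2(A^2\delta_k)\le2Aw$.

*Step 3: at least half of $\mathcal K$ is not flat.* Then $Aw<1$, so we can choose $h'\le h$ with $H^2(h')=Aw$ and $H^2(h)=A(w+\eta)$. Every non-flat $k$ has $\delta_k>h'/A^2$.

By (A.6), $\hat J(h)\ge H^2(h)/(2C_1)$. By (A.7) at $\delta=h'$, either $\hat J(h')\ge H^2(h')/(2C_1)$ or $w\lesssim H^2(h)h'/h$. In both cases there is $u\in\{h',h\}$ such that

$$\hat J(u)\ge H^2(u)/(2C_1),\qquad w\lesssim H^2(u)\delta_k/u\quad\text{for all non-flat }k.$$

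Take a power of two $\lambda\in[H^2(u)/(4C_1),H^2(u)/(2C_1)]$. By (A.5), $h_\lambda$ exists, and $h_\lambda\le2u$. Put $\psi=\hat\psi_{h_\lambda}$ and $M(s)=E\psi(\varepsilon+s+h_\lambda\xi)$. If $H^2(s)\le w$, then (A.2) and (A.5) give

$$M'(s)=\frac{F_{s+h_\lambda}\psi-F_s\psi}{h_\lambda}\ge\frac{\lambda-Cw}{h_\lambda}\ge\frac\lambda{4u}.$$

Hence $M(|\theta_k|)-M(-|\theta_k|)\gtrsim w$ for non-flat $k$, and $\operatorname{Var}M(Z\theta(U))\gtrsim\pi w^2$.

On the other hand, (A.1) and (A.5) give $E\psi^2(Y+h_\lambda\xi)\lesssim H^2(u)\lesssim w+\eta$. Summing the bounds from test (i) over $a$ yields $\operatorname{Var}M(Z\theta(U))\preceq\rho_0(w+\eta)$. Thus $(\pi w)^2\preceq\rho_0(\pi w+\eta)$, and

$$\rho\preceq\rho_0+\sqrt{\rho_0\eta}\lesssim\rho_{n,K}.$$

*Step 4: at least half of $\mathcal K$ is flat.* For flat $k$, Lemma 1(b) with $h=A^2\delta_k$ gives $\|v\|^2\le Aw$ and $\|v_{\delta_k}-v\|^2\ge w/8$. Apply Lemma 2 with a large constant number of grid points and $a_0=n^{-1/2}$. The resulting score involves $O(\log n)$ intervals.

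One of these intervals, $I_k$, has the following property for some $a\le1$ and some ordering $\{P,P'\}=\{F_{\theta_k},F_{-\theta_k}\}$. The difference $d_k=P(I_k)-P'(I_k)$ satisfies $w\preceq ad_k$ and $P(I_k)+P'(I_k)\le3d_k/a$. Hence

$$w\preceq d_k,\qquad P(I_k)+P'(I_k)\preceq d_k^2/w.$$

It follows that $w\preceq\{P(I_k)^{1/2}-P'(I_k)^{1/2}\}^2$, and (A.8) gives $\pi w\preceq K/n$.

By (A.1), also $R(I_k)\preceq d_k^2/w$. All the $I_k$ lie within $(A^2+1)\max_{\mathcal K}\delta_k$ of the mode, and so in an interval of $R$-mass $\lesssim y$. At the cost of one more logarithm, assume that all $d_k$ are within a factor two of some $d$. Then (A.9) gives $\pi d^2\preceq\rho_0d\sqrt{y/w}$, and therefore

$$\pi w^{3/2}\preceq\rho_0\sqrt y.$$

Finally, (A.9) with $I_0=\mathbb R$ and both mass bounds equal to $1$, applied to half-lines, gives $\pi y^2\preceq\rho_0$. Hence

$$(\pi w)^6=\pi^2(\pi w^{3/2})^4\preceq\pi^2\rho_0^4y^2\preceq\rho_0^5.$$

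So $\rho\preceq\min\{K/n,\rho_0^{5/6}\}\le\rho_{n,K}$. ∎

For the lower bounds we need a random density. Put $M=\lceil n^{1/3}\rceil$, and cut $[1,2]$ into $M$ equal pieces with centres $c_l$. Let $\zeta_1,\dots,\zeta_M$ be independent and uniform on $[1/(8M),3/(8M)]$.

Define a symmetric density $f_\zeta$ as follows. The function $11f_\zeta$ equals $2$ on $[0,1]$, is piecewise constant up to $3$ with a drop of $1/(2M)$ at each point $c_l\pm\zeta_l$, and equals $e^{3-x}$ for $x\ge3$. Its integral is $11$ for every $\zeta$. A unit shift has total variation distance $2/11$, so $f_\zeta\in\mathcal U_1$. Counting the jumps gives

$$H^2_{f_\zeta}(t)\asymp|t|/M\qquad(|t|\le1/(8M)).\tag{A.10}$$

Fix $\delta_i\in[0,1/(8M)]$, and let $V_i=\delta_i+\varepsilon_i$, with errors i.i.d. from $f_\zeta$ given $\zeta$. Let $\mathcal G$ be generated by $y_i=|V_i|$, $i\le n$. Given $\mathcal G$ and $\zeta$, the signs of the $V_i$ are independent with means

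$$m_i(\zeta)=\frac{f_\zeta(y_i-\delta_i)-f_\zeta(y_i+\delta_i)}{f_\zeta(y_i-\delta_i)+f_\zeta(y_i+\delta_i)}\ge0.$$

Let $\zeta'$ be a conditionally independent copy of $\zeta$ given $\mathcal G$, and put $\Omega=\sum_im_i(\zeta)m_i(\zeta')$.

**Lemma 5.** *We have $E\Omega\lesssim\sum_i\delta_i^2$. Outside an event in $\mathcal G$ of probability at most $Me^{-cM^2}$,*

$$E(e^{t\Omega}\mid\mathcal G)\le\exp\{2tE(\Omega\mid\mathcal G)\}\qquad(0\le t\le1).$$

*Proof.* Let $p_{i,\zeta}$ be the density of $y_i$. If $y_i\notin[1,2]$, then $p_{i,\zeta}(y_i)$ and $m_i$ do not depend on $\zeta$, and $m_i\le\delta_i$. If $y_i$ is in piece $l$, they depend only on $\zeta_l$. In that case $m_i\le1/M$, and $m_i=0$ unless a jump lies within $\delta_i$ of $y_i$.

Hence the posterior of $\zeta$ is a product measure, and $\Omega=\Omega_0+\sum_l\Omega_l$. Here $\Omega_0\le\sum\delta_i^2$ is $\mathcal G$-measurable, and the contributions $\Omega_l$ of the pieces are conditionally independent. Each piece has expected count at most $4M^2/11$. Outside an event of the stated probability, all counts are at most $M^2$, so all $\Omega_l\le1$. The second claim follows from $e^x\le1+2x$ on $[0,1]$.

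For the first claim, fix $i$ and $l$. Let $\zeta^1,\zeta^2$ be obtained from $\zeta$ by independently redrawing coordinate $l$ from the prior. Use Bayes' formula for $\zeta'_l$, and bound the reciprocal of its denominator by Jensen's inequality. This gives

$$E[m_i(\zeta)m_i(\zeta');\,y_i\in\text{piece }l]\le E\Big[m_i(\zeta)m_i(\zeta^1)\prod_j\frac{p_{j,\zeta^1}(y_j)}{p_{j,\zeta^2}(y_j)};\,y_i\in\text{piece }l\Big].$$

Given $\zeta,\zeta^1,\zeta^2$, each factor with $j\ne i$ has mean

$$1+\int\frac{(p_{j,\zeta}-p_{j,\zeta^2})(p_{j,\zeta^1}-p_{j,\zeta^2})}{p_{j,\zeta^2}}\le1+CM^{-3}.$$

Their product is bounded because $M^3\ge n$. For $j=i$, the densities are bounded above and below on the piece, and the prior mean of $m_i$ at a fixed $y_i$ is $O(\delta_i)$. The expectation is therefore $O(\delta_i^2/M)$. Sum over $l$ and $i$. ∎

**Proof of Theorem 1(b).** Take $g=0$. All densities below are symmetric, so $(U_i,Z_iY_i)_{i\le n}$ is sufficient. Let $c_0$ be a small constant.

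*The case $K\le n^{2/9}$.* Put $\delta=c_0\sqrt{\rho_0}\le1/(8M)$. Under the alternative, let $f=f_\zeta$ and $\theta_k=\delta\varsigma_k$, with independent random signs $\varsigma_k$. By (A.10), $\rho_f(\theta)\asymp c_0n^{-5/6}K^{1/4}$.

Under the null, let the error density be $\{f_\zeta(\cdot-\delta)+f_\zeta(\cdot+\delta)\}/2$. It is unimodal because $f_\zeta$ is constant on $[-1,1]$.

The vector $(|Y_i|)$ has the same law under both mixtures, namely that of Lemma 5 with $\delta_i=\delta$. It is independent of the design and of $\varsigma$. The likelihood ratio is the average of

$$\prod_i\{1+\varsigma_{U_i}\operatorname{sign}(Z_iY_i)\,m_i(\zeta)\}$$

over $\varsigma$ and over the posterior of $\zeta$ given $\mathcal G$. Let $\bar\varsigma$ be an average of $K$ independent signs. Under the null, the conditional second moment of this ratio is

$$E\Big[\prod_i\{1+\bar\varsigma\,m_i(\zeta)m_i(\zeta')\}\Bigm|\mathcal G\Big]\le E_{\bar\varsigma}\exp\{2|\bar\varsigma|E(\Omega\mid\mathcal G)\},$$

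outside the exceptional event. By Markov's inequality, $E(\Omega\mid\mathcal G)\le Cc_0^2\sqrt K$ with probability at least $0.99$. Since $\sqrt K\bar\varsigma$ is sub-Gaussian, the total variation distance between the mixtures is below $1/4$ for small $c_0$.

*The case $K>n^{2/9}$.* Put $\delta=c_0\sqrt{\rho_0}$ and $w=c_0^2\min\{K/n,\rho_0^{5/6}\}$, so that $w\le c_0\delta$. Let

$$f(x)=\tfrac12(1-w)e^{-|x|}+1\{|x|\le w/2\}.$$

Under the alternative, let the $\theta_k$ be independent and uniform on $[-\delta,\delta]$. If $|t|\ge w$, then $H^2(t)\ge w/12$. Hence $\rho_f(\theta)\ge w/24$ with probability at least $1-2c_0$.

Under the null, use the convolution $\bar f$ of $f$ with this uniform law. It is unimodal, being a convolution of symmetric unimodal densities.

Put $\Gamma(t,t')=\int(f_t-\bar f)(f_{t'}-\bar f)/\bar f$. For $|t|\le\delta$, the Laplace part of $f_t-\bar f$ is $O(\delta e^{-|x|})$. The averaged peak has height at most $w/(2\delta)$, and $\bar f\gtrsim e^{-|x|}$. Therefore

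$$|\Gamma(t,t')|\lesssim\delta^2+w^2/\delta+w1\{|t-t'|\le w\}.$$

For independent uniform $t,t'$, we thus have $E\Gamma=0$, $E\Gamma^2\lesssim\delta^4+w^3/\delta$ and $n|\Gamma|/K\le1$. The second moment of the likelihood ratio is

$$E\Big\{1+\frac1K\sum_k\Gamma(\theta_k,\theta'_k)\Big\}^n\le(Ee^{n\Gamma/K})^K\le\exp\{C\rho_0^{-2}(\delta^4+w^3/\delta)\}\le e^{Cc_0^4}.$$

Again the total variation distance is below $1/4$. In both cases the maximal errors sum to at least $3/4-2c_0\ge1/2$. ∎

**Proof of Theorem 1(c).** Take $g=0$. Fix a power of two $w\ge(\log n)/n$, and consider the shifts $t>0$ with $w/2\le H^2(t)\le w$. We find $O(\log n)$ sets, depending only on $f$ and $w$, such that for each of these shifts one of the sets satisfies

$$w\preceq\{F_t(E)^{1/2}-F(E)^{1/2}\}^2.\tag{A.11}$$

Let $v^t$ be the function of Lemma 1(b) with $h=t/8$, and let $\epsilon$ be a small constant.

First consider the shifts with $\|v^t\|^2\le\epsilon w$. Lemma 1(b) gives $H^2(\epsilon t)\le36\epsilon w<w/2$, so any two of these shifts have ratio at most $1/\epsilon$. We can therefore choose $O(1)$ of them so that each such $t$ is within $\epsilon t$ of a chosen $t_0$. Apply Lemma 2 at $t_0$, with $z=0$, $k=n$ and $a_0=n^{-1/2}$. By (A.2) and $\psi^2\ge\chi$,

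$$w\lesssim S_{1/2}(\psi;F_t,F)\le\sum_a\{F_t(E_a)^{1/2}-F(E_a)^{1/2}\}^2.$$

This gives (A.11).

Among the remaining shifts, choose $t_*$ at most twice their infimum. Put $h=t_*/8$ and $I_a=\{\varphi>(1+a)z(h)\}$, for powers of two $a\in[n^{-1/2},1]$. Then

$$\epsilon w<\|v^{t_*}\|^2\lesssim\sum_aa^2F(I_a)+1/n.$$

So $w\preceq a^2F(I_a)$ for some $a$. Since $\varphi\le z(h)$ almost everywhere on $I_a+h$, we have $F(I_a+h)\le F(I_a)/(1+a)^2$. But $F_t(I_a+h)\ge F_t(I_a)$, because both intervals lie to the left of the mode of $f_t$. Hence $I_a$ or $I_a+h$ satisfies (A.11).

Now add $2K$ cells simulated from $F$, and apply the count test to each of these sets, for every $w$. If the rejection condition fails for $E$, then $\operatorname{Var}P_\omega(E)\preceq\rho_0\{P(E)+\rho_0\}$. Using $(\sqrt x-\sqrt y)^2\le\min\{|x-y|,(x-y)^2/y\}$, we see that the mean of $\{P_\omega(E)^{1/2}-P(E)^{1/2}\}^2$ is $\preceq\rho_0$. Half of the cells have law $F$, so the same holds with $F(E)$ in place of $P(E)$. Summing over all the sets and using (A.11) gives $\rho_f(\theta)\preceq\rho_0$. ∎

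**Proof of Theorem 2.** Let $R$ be the law of $Y-\bar\mu(W)$. Then $H^2(R,F)\le b:=H^2(\tau)+2\alpha$. Work on the event of Lemma 3 for these residuals on $\mathcal S_1$, and let $\hat J$ refer to them. Put $b_1=b+D/n$ and

$$\delta_\mu=(\bar\mu-\mu)(W)-(\bar\mu-\mu)(W').$$

Since $\ell_f(\mu,\mu_0)\lesssim EH^2(\delta_\mu)+H^2(\tau)$, it suffices to bound $EH^2(\delta_{\hat\mu})$.

For an uncontaminated pair, given its covariates, $x$ and $y$ are independent. We use two facts about their laws.

- In $\phi_{\nu,\bar\mu}$, they are translates of $F$ that differ by at most $2\tau$.
- In $\phi_{\bar\mu,\mu}$, they are $F_{\delta_\mu+s}$ and $F_{s'}$, with $|s|,|s'|\le\tau$.

*Step 1: the criteria.* Suppose that $|\phi|\le1$, that $0\le G\le2$, and that under these conditional laws

$$Ee^{\phi_{\nu,\bar\mu}}\le1+Cb',\qquad Ee^{-\phi_{\bar\mu,\mu}}\le1+Cb'-cG(\delta_\mu)\quad\text{for all }\nu,\mu.\tag{A.12}$$

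Contamination adds $O(\alpha)$ to the unconditional moments. Markov's inequality and a union bound with weights $e^{-L}$ show that, with probability at least $1-2e^{-t}$,

$$T(\bar\mu)\lesssim b'+D/n,\qquad EG(\delta_\mu)\lesssim T(\mu)+b'+D/n\quad\text{for all }\mu.\tag{A.13}$$

*Step 2: the pilot.* From $e^u\le1+u+u^2$ for $|u|\le1$, we get

$$Ee^{\phi^{(1)}}\le1+S_{1/4}/20,\qquad Ee^{-\phi^{(1)}}\le1-S_{3/4}/20,$$

where $S$ is evaluated at the laws of $x$ and $y$. By (A.1), (A.2) and (A.5), there is an absolute $C_2$ such that

$$Ee^{\phi^{(1)}_{\nu,\bar\mu}}\le1+C_2b,\qquad Ee^{-\phi^{(1)}_{\bar\mu,\mu}}\le1+C_2b-\hat J(\delta_\mu)/20.\tag{A.14}$$

Thus (A.13) holds for $T_1$, with $G=\hat J$ and $b'=b$. Both $\tilde\mu$ and $\hat\mu$ have $T_1\le T_1(\bar\mu)+\eta$. By (A.6), both have loss $\lesssim b_1+\eta$.

This proves (2.2) unless $b_1\le c_1\eta$, where $c_1\le1$ is a small constant to be chosen last. Assume this from now on.

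*Step 3: the bandwidths.* The residual law of $\tilde\mu$ is within squared Hellinger distance $C\eta$ of a translate of $F$. By (A.5) and (A.6) on $\mathcal S_3$, the ratio $(\tilde J+\eta)/(H^2+\eta)$ lies in $[1/C_3,C_3]$ for an absolute $C_3$. By continuity of $H$, for $A_i>C_3$,

$$A_i/C_3\le H^2(h_i)/\eta+1\le C_3A_i.$$

Take $A_1$ large, and then $A_2/A_1$ large. Then $\tau<h_1<h$ and $H^2(h_1)\asymp H^2(h)\asymp\eta$. The ratios $H^2(h_1)/\eta$ and $H^2(h)/H^2(h_1)$ are as large as we require.

*Step 4: the second criterion.* We show that $\phi^{(2)}$ satisfies (A.12) with

$$b'=\eta\tau^2/h^2,\qquad G(\delta)=\begin{cases}H^2(\delta),&|\delta|>h_1,\\ \eta\delta^2/h^2,&|\delta|\le h_1.\end{cases}$$

For $|\delta|>h_1$, (A.14) bounds the two moments by $1$ and $\exp\{2C_2\eta-\hat J(\delta)/20\}$. By (A.6), the latter is at most $1-cH^2(\delta)$ for large $A_1$.

Now let $|\delta|\le h_1$. Put $\Xi=\bar\psi(x)-\bar\psi(y)$ and $M(s)=F_s\bar\psi$, so that $M'(s)=(F_{s+h}\psi-F_s\psi)/h$. Put $V=\{E\psi^2(y)\}^{1/2}+4H(h)$.

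By (A.1), $V$ bounds the norm of $\psi$ under every translate of $F$ within $4h$ of the law of $y$. Hence $E\Xi^2\le4V^2$, and $|M'|\le2VH(h)/h$ between the locations of $x$ and $y$.

Choose $A_3$ so that $A_3\{E\psi^2(y)+\eta\}\ge18V^2$, and take $\lambda_0$ small, with $A_3\lambda_0^2\le1/8$. Expanding the exponential gives

$$Ee^{\phi^{(2)}}\le1+\lambda E\Xi-\lambda^2V^2,\qquad Ee^{-\phi^{(2)}}\le1-\lambda E\Xi+C\lambda^2V^2.$$

In $\phi_{\nu,\bar\mu}$ we have $|E\Xi|\le4VH(h)\tau/h$. So the first moment is at most $1+4H^2(h)\tau^2/h^2$.

In $\phi_{\bar\mu,\mu}$, (A.5) gives $V^2\lesssim\eta$. For $|s|\le2h_1$, it follows from (A.2), (A.5) and (A.6) that

$$hM'(s)\ge\hat J(h)-CH^2(h_1)\ge\eta,$$

and from (A.1) that $hM'(s)\lesssim\eta$. Therefore $\lambda E\Xi\ge\lambda_0\eta(\delta^2-C|\delta|\tau)/h^2$. For small $\lambda_0$ this proves the second bound in (A.12).

*Step 5: conclusion.* By Lemma 1(a),

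$$\eta u^2/h^2\lesssim H^2(u)\quad\text{whenever }0\le u\lesssim h.\tag{A.15}$$

Put $\kappa=H^2(\tau)+\eta\tau/h+\sqrt{\eta D/n}$. By (A.15), $\kappa\lesssim\sqrt{c_1}\,\eta$. By (A.13), the final criterion at $\bar\mu$ is at most $C\kappa$, which is below $\eta$ for small $c_1$. The cap at $\eta$ is therefore inactive at $\hat\mu$. Writing $\delta=\delta_{\hat\mu}$, we obtain from (A.13)

$$E\hat J(\delta)\lesssim\kappa,\qquad EG(\delta)\lesssim\kappa^2/\eta.$$

We bound $EH^2(\delta)$ in two ways. First, (A.7) gives $H^2\lesssim G+\hat J+b+n^{-5/6}+\sqrt{\eta G}$ at every shift. Hence $EH^2(\delta)\lesssim\kappa$.

Second, put $u_0=h\kappa/\eta$. Lemma 1(a) gives

$$H^2(\delta)\le G(\delta)+2H^2(u_0)\{1+h^2G(\delta)/(\eta u_0^2)\}.$$

Since $EG(\delta)\lesssim\eta u_0^2/h^2$, (A.15) yields $EH^2(\delta)\lesssim H^2(u_0)$.

If the first term of $\kappa$ is the largest, the first bound is $\lesssim H^2(\tau)$. If the second term is the largest, then $u_0\le3\tau$, and the second bound is $\lesssim H^2(\tau)$.

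If the third term is the largest, then $\kappa\le3n^{-5/6}\sqrt D$ and $u_0\le3h\eta^{-1/2}\sqrt{D/n}$. The number $u$ in the theorem exceeds $h$, so $h\eta^{-1/2}\lesssim h/H(h)\le2\sigma$ by Lemma 1(a). The two bounds then give the minimum in (2.2). ∎

**Proof of Theorem 3.** For $\tau\le1$, the class $\mathcal M$ has a $\tau$-net in the supremum norm of log-cardinality $\lesssim\tau^{-1/r}+\log(pq)$. To construct it, choose the two supports, put $\beta$ on a grid, and use the standard entropy bound for Hölder balls. Put $\tau_0=n^{-r/(2r+1)}$ and $D_0=n^{1/(2r+1)}$. For $\tau\le\tau_0$, the log-cardinality is $\lesssim\tau^{-1/r}$.

*Step 1: the known-density risk.* For a sample of size $m$ from $P$ and a finite set $\mathcal Q$ of laws, there is an estimator in $\mathcal Q$ with squared Hellinger risk $\lesssim\min_{Q\in\mathcal Q}H^2(P,Q)+\log(e|\mathcal Q|)/m$ (Birgé 2006). Hence

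$$\mathcal R_m(f)\lesssim H^2(\tau)+\tau^{-1/r}/m\qquad(\tau\le\tau_0).\tag{A.16}$$

Let $B$ be a smooth function with values in $[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/3,2/3]$. For small $c_0$ and $\varsigma\in\{\pm1\}^K$, the class $\mathcal M$ contains

$$\mu_\varsigma=z_1\theta_\varsigma(u),\qquad\theta_\varsigma(u)=c_0K^{-r}\sum_k\varsigma_kB(Ku-k+1).$$

Let $\tau_m$ solve $H^2(\tau)=\tau^{-1/r}/m$. For $f\in\mathcal U_1$ and large $m$, we have $\tau_m\le1$. Take $K=\lceil8\tau_m^{-1/r}\rceil$. Changing one sign then changes the law of the sample by at most $1/2$ in $H^2$.

Given $U$, draw $W^\pm$ from the conditional design with $Z_1=\pm1$. The triangle inequality gives

$$\ell_f(\hat\mu,\mu_\varsigma)\ge\tfrac14EH^2\big(\hat\mu(W^+)-\hat\mu(W^-)-2\theta_\varsigma(U)\big).$$

The right side is additive over the $K$ bumps. Assouad's lemma (Tsybakov 2009) and Lemma 1(a) give

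$$\mathcal R_m(f)\gtrsim H^2(c_0K^{-r})\gtrsim H^2(\tau_m).\tag{A.17}$$

*Step 2: part (a).* Let $\mathcal N$ be the union of the $2^{-j}$-nets, $j\ge1$. On the $j$th net, take $L$ equal to its log-cardinality plus $j$. Put $m=m_n$, and apply Theorem 2 at accuracy $\tau=\min(\tau_m,\tau_0)$ with $t=\log n$. Then $D\lesssim\tau^{-1/r}$. Since the loss is bounded, the exceptional event adds only $O(1/n)$ to the risk.

Suppose $\tau_m\le\tau_0$. Then $\tau^{-1/r}\ge D_0$, and $n^{5/6}\sqrt{D_0}=n^{(5r+4)/(6r+3)}\ge m$. Hence

$$D/n+n^{-5/6}\sqrt D\lesssim\tau^{-1/r}/m=H^2(\tau_m).$$

Suppose instead $\tau_m>\tau_0$. Take $u=1$, so that $\sigma\le10$ and $\sqrt{D/n}\lesssim\tau_0\lesssim H(\tau_0)$. The bound (2.2) is then $\lesssim H^2(\tau_0)\le H^2(\tau_m)$. In both cases (A.17) completes the proof.

*Step 3: part (b).* If $r<1$, take $f$ standard normal. Then (A.16) and (A.17) give $\mathcal R_{m_n'}(f)=o(\mathcal R_n(f))$.

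If $r\ge1$, use the random density $f_\zeta$ and the functions $\mu_\varsigma$ with $K=\lceil D_0\rceil$. Their height is at most $c_0\tau_0\le1/(32M)$.

The law of $(W_i,|Y_i|)_{i\le n}$ does not depend on $\varsigma$. Compare the law of the data with the law that keeps this marginal and makes the signs of the $Y_i$ independent and uniform. The conditional Kullback–Leibler divergence is at most the logarithm of the second moment of the likelihood ratio. It is therefore at most $\log E(e^\Omega\mid\mathcal G)\le n$. By Lemma 5, applied given the design, the divergence is at most $Cc_0^2K+o(1)$.

By (A.10), for every $\zeta$,

$$\ell_{f_\zeta}(\mu,\nu)\gtrsim M^{-1}E\min\{|(\mu-\nu)(W)-(\mu-\nu)(W')|,\ 1/(8M)\}.$$

The right side is a pseudometric that does not depend on $\zeta$. By the Varshamov–Gilbert lemma, at least $2^{K/8}$ of the $\mu_\varsigma$ are separated in it by a constant times $c_0\tau_0/M$. Fix $c_0$ small. Fano's inequality (Tsybakov 2009) shows that every estimator has risk $\gtrsim\tau_0/M$ for some $\zeta$ and $\varsigma$.

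Finally, $D_0/m_n\asymp\tau_0/M$. For every small fixed $\epsilon>0$, (A.10) and (A.16) with $\tau=\epsilon\tau_0$ give, uniformly in $\zeta$,

$$\mathcal R_{m'_n}(f_\zeta)\lesssim(\epsilon+\epsilon^{-1/r}m_n/m'_n)\,\tau_0/M.$$

Let $n\to\infty$ and then $\epsilon\to0$. ∎
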